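# DIMENSION-FREE POSTERIOR SAMPLING FROM A COLD START FOR THE IDENTIFICATION OF A REACTION COEFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution of the reaction coefficient in an elliptic boundary value problem in dimension $d\le 3$, given noisy measurements of a positive solution. The prior is a Gaussian measure of integer Sobolev order $s>d$ and bounded scale, conditioned on pointwise bounds of arbitrary width. The exact coefficient belongs to $H^s$ and lies strictly between these bounds. The posterior is not log-concave in general. We show that for small noise it nevertheless satisfies, with high probability and up to a constant factor, the Poincaré inequality of the linearized Gaussian problem. This holds in function space and for all sufficiently fine spectral truncations. As a consequence, the preconditioned Crank–Nicolson algorithm, with the bounds enforced by a penalty and a final rejection, samples the posterior to fixed accuracy in $\mathcal O(n^3)$ steps when started from the prior. Here $n$ is the sample size, and the bound does not depend on the number of unknowns.

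*Key words and phrases.* Statistical inverse problem, nonlinear Tikhonov regularization, Hilbert scales, Poincaré inequality, Markov chain Monte Carlo.

## 1. Introduction

Let $\Omega\subset\mathbf R^d$, $d\le3$, be a bounded smooth domain. We wish to recover the coefficient $a$ in

$$-\Delta u+au=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1}$$

from measurements of $u$. The functions $f\ge0$ and $g>0$ are smooth and known, and $a$ is known to belong to

$$K:=\{a\in C(\overline\Omega):0\le a\le\gamma\}.$$

We write $F(a)=u$ for the nonlinear parameter-to-solution operator, $a_\dagger$ for the exact coefficient, and $u_\dagger:=F(a_\dagger)$.

The data follow one of two models. The first is the regression model

$$Y_i=u_\dagger(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{2}$$

where the $X_i$ are uniformly distributed on $\Omega$, the $\varepsilon_i$ are standard normal, and all these variables are independent. Here we put $\sigma^2:=|\Omega|/n$. The second is the model

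$$\mathbf Y=u_\dagger+\sigma\xi \tag{3}$$

with Gaussian white noise $\xi$ on $L^2(\Omega)$, for which we put $n:=\sigma^{-2}$. In both cases, $\sigma^2$ times the negative log-likelihood equals, up to an additive constant,

$$\ell(u)=\tfrac12\|u-u_\dagger\|_{L^2}^2+\eta_1(u-u_\dagger)+\eta_2(u-u_\dagger,u-u_\dagger). \tag{4}$$

The noise enters through a linear form $\eta_1$ and a symmetric bilinear form $\eta_2$.

Hohage and Pricop [11] proved convergence rates for global minimizers of Tikhonov functionals $\ell(F(a))+\frac\alpha2\|a-a_0\|_s^2$. In their work $\|\cdot\|_s$ is a Hilbert scale norm, $a_0$ is an initial guess, and $\ell$ measures the distance to a preliminary estimate of $u_\dagger$. They also note the Bayesian origin of such functionals. The corresponding posterior is, formally,

$$d\mu(a)\propto 1_K(a)\exp\Big(-\frac1{\sigma^2}\Big(\ell(F(a))+\frac\alpha2\|a-a_0\|_s^2\Big)\Big)\,da \tag{5}$$

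(see [17]). Since the functional is not convex in general, error bounds leave open whether a local algorithm can find the region where $\mu$ lives, and then explore it, in reasonable time.

The standard algorithm in function space is the preconditioned Crank–Nicolson (pCN) chain [9]. Hairer, Stuart and Vollmer [10] showed that its spectral gap does not deteriorate with the number $D$ of unknowns, but their result gives no polynomial control as $\sigma\to0$. Explicit bounds for convex misfits are given in [2].

For problem (1) with $f=0$, Nickl and Wang [15] obtained bounds that are polynomial in $n$. They run a Langevin algorithm for a log-concave surrogate of the posterior, start it at a separately computed estimator, and limit $D$ to a small power of $n$. This approach was developed further in [1, 5, 14], and general constructions of starting points are given in [20]. On the other hand, Bandeira, Maillard, Nickl and Wang [4] constructed nonlinear regression models with $D\sim n$ in which the pCN chain needs exponential time from certain starting points, although the expected log-likelihood is unimodal. Excluding spurious local minima therefore does not settle the question.

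We show that this obstruction does not occur for (1) and (5). We assume that $\|\cdot\|_s$ is the norm of $H^s(\Omega)$ with an integer $s>d$, and that $a_\dagger,a_0\in H^s(\Omega)$ lie strictly between $0$ and $\gamma$. We further assume that $\alpha\to0$ with $\sigma^2/\alpha$ bounded, and that $\alpha^{-2/3}\le D\le\infty$. This covers a fixed prior as well as the rate optimal choice of $\alpha$, and $\gamma$ need not be small. Then the following holds with high probability.

- The posterior satisfies a global Poincaré inequality. Up to a factor independent of $\sigma$, $\alpha$ and $D$, it is the inequality satisfied by the Gaussian posterior of the linearized problem.
- The pCN chain, with the constraint $a\in K$ enforced by a penalty and a final rejection, samples the posterior to fixed accuracy in $\mathcal O(n^3)$ steps from a draw of the prior, uniformly in $D$. For finite $D$, a number of steps polynomial in $n$ and $D$ suffices from every admissible starting point.

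We know of no earlier bounds of this kind for a nonlinear coefficient problem.

The proof follows the Lyapunov approach to Poincaré inequalities [3], with vector fields in place of Lyapunov functions. Related low temperature results in fixed dimension can be found in [8], and convexity near $a_\dagger$ is the idea behind [15]. The new part is the construction of two vector fields whose estimates do not depend on $D$. One thresholds the coefficients of $a$. The other is built from the range invariance of $F$, a property known from deterministic regularization theory (see [12]).

We do not treat priors defined through link functions, coarser truncations, or diffusion coefficients. The exponent $3$ is not claimed to be sharp, and each step is assumed to use an exact solution of (1).

Section 2 proves the Poincaré inequality under three assumptions on $F$. Section 3 derives the convergence of the pCN chain, and section 4 shows that the sampled distribution is statistically optimal in the white noise model. The assumptions are verified for problem (1) in section 5.

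## 2. General Poincaré inequality

We fix an integer $s>d$ and put $\langle v,w\rangle_s:=\sum_{|\nu|\le s}\int_\Omega\partial^\nu v\,\partial^\nu w\,dx$. There is an orthonormal basis $(e_i)$ of $L^2(\Omega)$ which is orthogonal for this inner product. Write $\|e_i\|_s=\lambda_i^s$ with $1\le\lambda_1\le\lambda_2\le\dots$. The norms

$$\|v\|_t^2:=\sum_i\lambda_i^{2t}\langle v,e_i\rangle_{L^2}^2$$

define a Hilbert scale $(\mathcal X_t)_{t\in\mathbf R}$. It is classical that $\lambda_i\sim i^{1/d}$ and that $\mathcal X_t=H^t(\Omega)$ with equivalent norms for $0\le t\le s$ (see [19]). In particular, $\mathcal X_{s/2}$ and $\mathcal X_{7/4}$ are embedded in $C(\overline\Omega)$.

Let $P_J$ be the orthogonal projection onto $\mathcal V_J:=\operatorname{span}(e_1,\dots,e_J)$, and let $\mathcal V_\infty:=\mathcal X_s$. Then

$$\|(I-P_J)v\|_{-2}\le\lambda_J^{-2}\|v\|_0,\qquad \|(I-P_J)v\|_\infty\le C\lambda_J^{d/2-s}\|v\|_s. \tag{6}$$

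The second bound follows from the inequality $\|v\|_\infty\le C\|v\|_0^{1-d/(2s)}\|v\|_s^{d/(2s)}$.

The convex function $\rho(a):=\|a-\gamma/2\|_\infty-\gamma/2$ on $C(\overline\Omega)$ describes the admissible set as $K=\{\rho\le0\}$. We assume throughout that, for some $m,M>0$,

$$\rho(a_0),\ \rho(a_\dagger)\le-m,\qquad \|a_0\|_s,\ \|a_\dagger\|_s\le M. \tag{7}$$

In sections 2–4, $F$ is any twice continuously differentiable operator from $K_m:=\{\rho<m\}\subset C(\overline\Omega)$ to $\mathcal X_2$. We use the notation

$$\|k\|_F:=\|F'(a_\dagger)k\|_0,\qquad \|k\|_{F,\alpha}^2:=\|k\|_F^2+\alpha\|k\|_s^2 .$$

**Assumptions.** *There is $\Lambda\ge1$ such that the following holds for all $a\in K_m$ and $k\in C(\overline\Omega)$.*

1. *(smoothing properties of $F'$) We have*
$$\Lambda^{-1}\|k\|_F\le\|F'(a)k\|_0\le\Lambda\|k\|_F,\qquad \|F'(a)k\|_2\le\Lambda\|k\|_0,\qquad \|k\|_F\le\Lambda\|k\|_{-2}. \tag{8}$$
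*If $k\in\mathcal X_s$, then*
$$\|k\|_0\le\Lambda\|k\|_F^{s/(s+2)}\|k\|_s^{2/(s+2)}. \tag{9}$$

2. *(bounds on $F''$) We have*
$$\|F''(a)[k,k]\|_0\le\Lambda\|k\|_0\|k\|_F,\qquad \|F''(a)[k,k]\|_2\le\Lambda\|k\|_0\|F'(a)k\|_\infty. \tag{10}$$

3. *(range invariance with a positive multiplier) There is $w_a\in C(\overline\Omega)$ with $\Lambda^{-1}\le w_a\le\Lambda$ such that $R(a):=w_a\,(a-a_\dagger)$ satisfies*
$$F(a)-u_\dagger=F'(a)R(a),\qquad \|a-a_\dagger\|_F\le\Lambda\|R(a)\|_F. \tag{11}$$
*The map $R$ is $\Lambda$-Lipschitz on $K_m$ with respect to each of $\|\cdot\|_0$ and $\|\cdot\|_F$. If $a\in K_m\cap\mathcal X_s$, then*
$$\|R(a)\|_s\le\Lambda(1+\|a-a_\dagger\|_s),\qquad \langle a-a_\dagger,R(a)\rangle_s\ge\Lambda^{-1}\|a-a_\dagger\|_s^2-\Lambda. \tag{12}$$

The first two assumptions are of the same type as those in [11]. The third one takes the place of a smallness condition. Note that (8) and (11) imply $\|F(a)-u_\dagger\|_0\sim\|a-a_\dagger\|_F$ on $K_m$.

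We now give a precise meaning to (5). Let $\tau:=\sigma/\sqrt\alpha$ and $D\in\mathbf N\cup\{\infty\}$. Let $\Pi$ be the law of $a_0+Z$, where

$$Z:=\tau\sum_{i\le D}\lambda_i^{-s}\zeta_ie_i \tag{13}$$

with independent standard normal $\zeta_i$. As $\sum_i\lambda_i^{-s}<\infty$, the series converges almost surely in $\mathcal X_{s/2}$, and $\mathbf E\|Z\|_\infty\le C\tau$. The prior is $\Pi(\cdot\,|K)$. If $\tau\le\bar\tau$, then $\|Z\|_{s/2}^2\le\bar\tau^2\sum_{i\ge1}\lambda_i^{-s}\zeta_i^2$. This sum is smaller than any given positive number with positive probability, so $\Pi(K)\ge c>0$ uniformly in $D$ and $\tau\le\bar\tau$.

The *noise level* $\delta$ is the larger of the norms of $\eta_1$ and $\eta_2$ as forms on $\mathcal X_{7/4}$. In this section and the next, the data are fixed. We extend the misfit to all of $C(\overline\Omega)$ by

$$\Phi(a):=\ell\big(F(\min(\max(a,0),\gamma))\big).$$

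By (8) there is a constant $L\ge1$ such that, for $\delta\le1$,

$$|\Phi(a)|\le L,\qquad|\Phi(a)-\Phi(b)|\le L\|a-b\|_\infty. \tag{14}$$

For $0<\kappa<\infty$ we put $\rho_+:=\max(\rho,0)$ and define

$$U:=\Phi+\kappa\rho_+,\qquad d\mu_\kappa\propto e^{-U/\sigma^2}\,d\Pi .$$

The posterior is $\mu=\mu_\infty:=\mu_\kappa(\cdot\,|K)$, which does not depend on $\kappa$. Derivatives of test functions are measured by

$$\|\phi'(a)\|_*:=\sup\{\phi'(a)k:\ k\in\mathcal V_D,\ \|k\|_{F,\alpha}\le1\}.$$

All constants $c,C,\dots$ depend only on $\Omega,s,\gamma,m,M,\Lambda$ and $\bar\tau$.

**Theorem 2.1.** *Suppose that (7) and Assumptions 1–3 hold, and let $\bar\tau>0$. There are constants $\alpha_0>0$, $\kappa_0\ge L$ and $C$ with the following property. If*

$$\alpha\le\alpha_0,\qquad\sigma^2\le\bar\tau^2\alpha,\qquad\delta\le\alpha^{12/25},\qquad\alpha^{-2/3}\le D\le\infty, \tag{15}$$

*and $\kappa_0\le\kappa\le\infty$, then $\mu_\kappa(K)\ge7/8$ and*

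$$\mathbf{Var}_{\mu_\kappa}(\phi)\le C\sigma^2\int\|\phi'(a)\|_*^2\,d\mu_\kappa(a). \tag{16}$$

*For $D<\infty$, $\phi$ is any bounded Lipschitz function on $a_0+\mathcal V_D$. For $D=\infty$, it is any bounded $C^1$ function on $L^2(\Omega)$ with bounded derivative.*

*Proof.* Let $D$ and $\kappa$ be finite until the last paragraph. On $a_0+\mathcal V_D$ the measure $\mu_\kappa$ has a Lebesgue density proportional to $e^{-H/\sigma^2}$, where

$$H(a):=U(a)+\tfrac\alpha2\|a-a_0\|_s^2.$$

Integrals are taken with respect to $\mu_\kappa$, and $\mathcal E(\phi):=\sigma^2\int\|\phi'\|_*^2$. The symbol $o(\cdot)$ refers to $\alpha\to0$, uniformly in all other quantities subject to (15). We take $\alpha_0$ as small as needed.

Put

$$N:=\alpha^{-1/(2s+4)},\qquad\theta:=\frac{2d+1}{2d+5},\qquad J:=\lceil\alpha^{-\theta}\rceil,\qquad P:=P_J .$$

Since $s\ge d+1$ and $d\le3$, we have

$$\frac d{2s-d}\le\frac d{d+2}<\theta<\frac{d+1}{d+3}\le\min\Big(\frac23,\frac s{s+2}\Big).$$

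Hence $J\le D$ and

$$\lambda_J^{d/2-s}=o(\sqrt\alpha),\qquad\lambda_J^{-2}=o(N^{-2}),\qquad\sigma^2J+\alpha=o(N^{-4}),\qquad\delta=o(N^{-15/4}). \tag{17}$$

The second relation follows from the first, and the last one from $\alpha\le N^{-8}$. By (8), (9) and interpolation between $\mathcal X_0$ and $\mathcal X_2$,

$$\|k\|_0\le CN^2\|k\|_{F,\alpha},\qquad\|F'(a)k\|_{7/4}\le CN^{7/4}\|k\|_{F,\alpha}. \tag{18}$$

The functions $\Phi$ and $\rho$ are differentiable almost everywhere, and the boundary of $K$ in $a_0+\mathcal V_D$ is a null set. For every Lipschitz vector field $V$ with values in $\mathcal V_D$, integration by parts gives

$$\int\phi^2\,(H'V-\sigma^2\operatorname{div}V)=2\sigma^2\int\phi\,\phi'V . \tag{19}$$

The derivative of $\rho_+$ vanishes in the interior of $K$. By convexity,

$$\rho_+'(a)V\ge\frac{\rho(a)-\rho(a-tV)}t\qquad\text{for }t>0\text{ and almost all }a\notin K. \tag{20}$$

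*Step 1: rough or inadmissible coefficients.* For $t\ge2$ let $\vartheta$ be the odd function with

$$\vartheta(x)=\frac{\sinh x}{\sinh t}\quad(0\le x\le t),\qquad\vartheta(x)=x-t+1\quad(x\ge t).$$

It is $2$-Lipschitz and satisfies

$$|x-\vartheta(x)|\le t,\qquad x\vartheta(x)-\vartheta'(x)\ge\vartheta(x)^2-\frac1{\sinh t}. \tag{21}$$

To check the second inequality, note that $x\vartheta-\vartheta^2-\vartheta'=(t-1)\vartheta-1\ge0$ for $x>t$. For $0\le x<t$, convexity gives $\vartheta\le x/2$, so the same expression is at least $(\frac x2\sinh x-\cosh x)/\sinh t$. The numerator is increasing and equals $-1$ at $0$.

Let $\vartheta_i$ be this function with $t=2\log i$ if $i>J$, and let $\vartheta_i(x):=x$ if $i\le J$. Write $z:=a-a_0$ in the form (13), regarding the $\zeta_i$ as coordinates, and define

$$S(a):=\tau\sum_{i\le D}\lambda_i^{-s}\vartheta_i(\zeta_i)e_i,\qquad G(a):=\sqrt\alpha\,\|S(a)\|_s .$$

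For every $a$ we have

$$P(z-S)=0,\qquad\|z-S\|_\infty^2\le C\|z-S\|_{s/2}^2\le C\sum_{i>J}\lambda_i^{-s}\log^2i=o(1). \tag{22}$$

Since $\sum_{i>J}1/\sinh(2\log i)\le C$, it follows from (21) and (17) that

$$\alpha\langle z,S\rangle_s-\sigma^2\operatorname{div}S=\sigma^2\sum_{i\le D}\big(\zeta_i\vartheta_i(\zeta_i)-\vartheta_i'(\zeta_i)\big)\ge G^2-\sigma^2(J+C)\ge G^2-1.$$

By (7) and (22), $\rho(a-S)\le-m/2$ and $\|S\|_\infty\le\gamma+\rho_+(a)$. We apply (14), then (20) with $t=1$, and use $\kappa\ge L$. With $C_1:=1+L\gamma$ this yields, almost everywhere,

$$H'S-\sigma^2\operatorname{div}S\ge G^2+\tfrac12\kappa m\,1_{K^c}-C_1 .$$

We insert this in (19). Since $\|S\|_{F,\alpha}\le C\alpha^{-1/2}G$, the right hand side of (19) is at most $\frac12\int\phi^2G^2+C\tau^2\mathcal E(\phi)$. Therefore

$$\int\phi^2\,(G^2+\kappa m\,1_{K^c})\le2C_1\int\phi^2+C\mathcal E(\phi).$$

Put $G_0:=4\sqrt{C_1}$ and $\mathcal B:=K^c\cup\{G>G_0\}$, and require $\kappa_0m\ge16C_1$. Then

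$$\int_{\mathcal B}\phi^2\le\frac18\int\phi^2+C\mathcal E(\phi). \tag{23}$$

The choice $\phi=1$ gives $\mu_\kappa(K)\ge7/8$.

*Step 2: drift towards the exact coefficient.* We work on the compact set $\mathcal A:=\{G\le2G_0,\ \rho\le m/2\}$ and write

$$h:=a-a_\dagger,\qquad x:=Ph,\qquad y:=h-x,\qquad\bar a:=a_\dagger+x.$$

On $\mathcal A$ we have $\|h\|_\infty\le C$, and $v:=S+a_0-a_\dagger$ satisfies $\|v\|_s\le C\alpha^{-1/2}$. Moreover, $x=Pv$ and $y=(I-P)v+(z-S)$. Hence (6), (17) and (22) give

$$\|x\|_s\le C\alpha^{-1/2},\qquad\|y\|_\infty=o(1).$$

In particular $\bar a=a-y$ belongs to $K_m\cap\mathcal X_s$, and we may define

$$V(a):=PR(\bar a)=P(w_{\bar a}x).$$

By (12), $\|V\|_s\le\|R(\bar a)\|_s\le C(1+\|x\|_s)\le C\alpha^{-1/2}$. Using (6) and (17) again, we obtain

$$\|V-w_{\bar a}h\|_\infty\le\|(I-P)R(\bar a)\|_\infty+\Lambda\|y\|_\infty=o(1), \tag{24}$$

and so $\|V\|_\infty\le C$.

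Both $h$ and $R(\bar a)$ are bounded in $L^2$. By (6) and (8), the norms $\|y\|_F$ and $\|(I-P)R(\bar a)\|_F$ are therefore at most $C\lambda_J^{-2}$. Together with the Lipschitz continuity of $R$ and $R(a_\dagger)=0$, this gives

$$\|y\|_F+\|V-R(a)\|_F=o(N^{-2}),\qquad\|V\|_{F,\alpha}\le C\|x\|_{F,\alpha}+o(N^{-2}). \tag{25}$$

We claim that

$$H'(a)V\ge c\|x\|_{F,\alpha}^2-o(N^{-4})\qquad\text{for almost all }a\in\mathcal A. \tag{26}$$

Since $P$ is orthogonal in $\mathcal X_s$, (12) bounds the contribution of the quadratic penalty:

$$\alpha\langle a-a_0,V\rangle_s=\alpha\langle x,R(\bar a)\rangle_s+\alpha\langle a_\dagger-a_0,V\rangle_s\ge c\alpha\|x\|_s^2-C\alpha .$$

It remains to estimate $U'V$.

First let $a$ be an interior point of $K$, and put $r:=F(a)-u_\dagger$. Then $\|r\|_2\le C$ and

$$U'(a)V=\langle r,F'(a)V\rangle_0+\eta_1(F'(a)V)+2\eta_2(r,F'(a)V).$$

By (11), (8) and (25), $\|F'(a)V-r\|_0=o(N^{-2})$. The first term is therefore at least

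$$\tfrac12\|r\|_0^2-o(N^{-4})\ge c\|x\|_F^2-o(N^{-4}).$$

By (18) and (17), the other two terms are bounded in modulus by $C\delta N^{7/4}\|V\|_{F,\alpha}=o(N^{-2})\|V\|_{F,\alpha}$. Now (25) and Young's inequality give (26).

Next let $a\notin K$. At each point of $\Omega$, the function $a-\Lambda^{-1}w_{\bar a}h$ is a convex combination of $a$ and $a_\dagger$ in which $a_\dagger$ has weight at least $\Lambda^{-2}$. Thus

$$\rho(a-\Lambda^{-1}w_{\bar a}h)\le\rho(a)-\Lambda^{-2}m .$$

By (24) and (20) with $t=\Lambda^{-1}$, we get $\rho_+'(a)V\ge m/(2\Lambda)$. Both $|\Phi'(a)V|$ and $\|x\|_F$ are bounded by constants independent of $\kappa$. Hence $U'(a)V\ge\|x\|_F^2$ if $\kappa_0$ is large enough. This completes the proof of (26).

The field $V$ is $\Lambda$-Lipschitz for the $L^2$ norm and takes values in $\mathcal V_J$, so $|\operatorname{div}V|\le\Lambda J$. The cutoff function

$$\chi:=\min\big(1,\ (2-G/G_0)_+,\ (1-2\rho_+/m)_+\big)$$

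equals $1$ outside $\mathcal B$ and vanishes outside $\mathcal A$. As $|G(a)-G(b)|\le2\sqrt\alpha\|a-b\|_s$, we have $|\chi'V|\le C(\sqrt\alpha\|V\|_s+\|V\|_\infty)\le C$. Consequently $\chi V$ is a Lipschitz field with

$$\sigma^2|\operatorname{div}(\chi V)|\le C\sigma^2J=o(N^{-4}).$$

We apply (19) to $\chi V$, using (26) on the left and (25) with Young's inequality on the right. The result is

$$\int\phi^2\chi\,\|x\|_{F,\alpha}^2\le o(N^{-4})\int\phi^2+C\sigma^2\mathcal E(\phi). \tag{27}$$

*Step 3: convexity near the exact coefficient.* For $c_1>0$ consider the convex set

$$\mathcal C:=\{a\in K\cap(a_0+\mathcal V_D):\|a-a_\dagger\|_F\le c_1N^{-2}\}.$$

At its interior points, with $r$ as above and $F'':=F''(a)[k,k]$,

$$H''(a)[k,k]=\|F'(a)k\|_0^2+\alpha\|k\|_s^2+\langle r,F''\rangle_0+\eta_1(F'')+2\eta_2(r,F'')+2\eta_2(F'(a)k,F'(a)k).$$

From (10) and (18) we get $\|F''\|_0\le CN^2\|k\|_{F,\alpha}^2$ and $\|F''\|_2\le CN^{15/4}\|k\|_{F,\alpha}^2$. Moreover, $\|r\|_0\le Cc_1N^{-2}$. Hence

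$$H''(a)[k,k]\ge\big(\Lambda^{-2}-Cc_1-C\delta N^{15/4}\big)\|k\|_{F,\alpha}^2\ge\tfrac12\Lambda^{-2}\|k\|_{F,\alpha}^2$$

for a sufficiently small constant $c_1$, which we now fix.

The Brascamp–Lieb inequality [6] states that a probability density proportional to $e^{-W}$ on a convex set, with $W''\ge A$ for a positive definite matrix $A$, satisfies $\mathbf{Var}(\phi)\le\mathbf E\langle A^{-1}\nabla\phi,\nabla\phi\rangle$. Subtracting a constant from $\phi$, we may assume that $\int_{\mathcal C}\phi=0$. Then

$$\int_{\mathcal C}\phi^2\le2\Lambda^2\mathcal E(\phi). \tag{28}$$

*Step 4: conclusion.* Outside $\mathcal B\cup\mathcal C$ we have $\chi=1$, and $\|x\|_{F,\alpha}\ge c_1N^{-2}/2$ by (25). By (27), the integral of $\phi^2$ over this region is at most $o(1)\int\phi^2+C\sigma^2N^4\mathcal E(\phi)$, where $\sigma^2N^4=o(1)$. Adding (23) and (28), we find

$$\int\phi^2\le\Big(\frac18+o(1)\Big)\int\phi^2+C\mathcal E(\phi).$$

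This proves (16) for finite $D$ and $\kappa$.

Finally, let $D\to\infty$. The series (13) converges almost surely in $C(\overline\Omega)$, and $e^{-U/\sigma^2}$ is bounded and continuous. Hence the measures $\mu_\kappa$ converge weakly. Replacing $\mathcal V_D$ by $\mathcal V_\infty$ only increases $\|\phi'\|_*$, and $K$ is closed, so both assertions pass to the limit. The case $\kappa=\infty$ follows by dominated convergence. □

**Remark 2.2.** *Since $\|k\|_{F,\alpha}\ge\sqrt\alpha\|k\|_s$, the inequality (16) implies*

$$\mathbf{Var}_{\mu_\kappa}(\phi)\le C\int|\nabla_\zeta\phi|^2\,d\mu_\kappa \tag{29}$$

*in the coordinates $\zeta$ of (13). Thus the data increase the Poincaré constant of the Gaussian measure $\Pi$ by at most a bounded factor. Treating $\Phi$ merely as a bounded perturbation would give the factor $e^{2L/\sigma^2}$.*

## 3. Convergence of the Crank–Nicolson sampler

Let $\kappa<\infty$ and $0<\beta<1$. From the state $a$, the pCN chain proposes

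$$b=a_0+\sqrt{1-\beta^2}\,(a-a_0)+\beta Z$$

with a fresh copy $Z$ of (13). It moves to $b$ with probability $\min(1,e^{(U(a)-U(b))/\sigma^2})$ and otherwise stays at $a$. Only differences of $\ell$ are needed, and these can be computed from the data. The transition operator $\mathcal P$ is self-adjoint on $L^2(\mu_\kappa)$.

The penalty keeps the acceptance probability large near corners of $K$. Penalties have been used for constrained log-concave sampling, for instance in [7]. Here they cause no bias, because $\mu=\mu_\kappa(\cdot\,|K)$.

**Theorem 3.1.** *Let the hypotheses of Theorem 2.1, including (15), hold with $\kappa_0\le\kappa<\infty$. There is $c_0>0$ such that, for*

$$0<\beta\le c_0\,\sigma\sqrt\alpha/\kappa,$$

*the operator $\mathcal P$ has norm at most $1-c\beta^2$ on the functions of mean zero in $L^2(\mu_\kappa)$. For $0<\epsilon\le1/8$, the law of the $j$-th state is within total variation distance $\epsilon$ of $\mu_\kappa$ in each of the following cases.*

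*(a) The chain starts from the prior $\Pi(\cdot\,|K)$, and*

$$j\ge C\beta^{-2}\big(\sigma^{-2}+\log(1/\epsilon)\big).$$

*(b) $D$ is finite, the chain starts at any $a\in K\cap(a_0+\mathcal V_D)$, and*

$$j\ge C\beta^{-2}\Big(\sigma^{-2}\big(1+\alpha\|a-a_0\|_s^2\big)+D\log(1/\beta)+\log(1/\epsilon)\Big).$$

*In both cases the $j$-th state lies in $K$ with probability at least $3/4$. Conditionally on this event, its law is within $3\epsilon$ of the posterior $\mu$.*

*Proof.* We first bound the probability $\bar p(a)$ of accepting a proposal from $a$. Put $t:=1-\sqrt{1-\beta^2}\le\beta^2$ and $a^\circ:=a-t(a-a_0)$. Convexity gives $\rho_+(a^\circ)\le(1-t)\rho_+(a)$, and (14) gives $\Phi(a^\circ)-\Phi(a)\le Lt(\gamma+\rho_+(a))$. Since $\kappa\ge L$,

$$U(b)-U(a)\le L\gamma\beta^2+2\kappa\beta\|Z\|_\infty .$$

As $\kappa\beta\tau\le c_0\sigma^2$ and $\beta\le c_0\sigma$, it follows for small $c_0$ that

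$$\bar p(a)\ge1-\sigma^{-2}\,\mathbf E\big(U(b)-U(a)\big)_+\ge\tfrac12\qquad\text{for all }a.$$

Let $D<\infty$ and use the coordinates $\zeta$. Let $p(a,b)$ be the proposal density multiplied by the acceptance probability, so that $\bar p(a)=\int p(a,b)\,db$. In these coordinates $U/\sigma^2$ has Lipschitz constant at most $C\kappa\tau/\sigma^2\le1/\beta$. The proposal is Gaussian with covariance $\beta^2I$. Hence the derivative with respect to $a$ in any unit direction $e$ satisfies

$$\int|\partial_e\log p(a,b)|^2\,p(a,b)\,db\le4\beta^{-2}.$$

For a bounded measurable function $\phi$ define

$$\tilde\phi(a):=\frac1{\bar p(a)}\int\phi(b)\,p(a,b)\,db,\qquad\Gamma(a):=\int(\phi(b)-\phi(a))^2\,p(a,b)\,db .$$

Then $|\phi-\tilde\phi|^2\le2\Gamma$. The function $\tilde\phi$ is bounded and Lipschitz, and almost everywhere

$$\partial_e\tilde\phi(a)=\frac1{\bar p(a)}\int\big(\phi(b)-\tilde\phi(a)\big)\,\partial_e\log p(a,b)\;p(a,b)\,db .$$

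The mean $\tilde\phi(a)$ minimizes the quadratic deviation, so the Cauchy–Schwarz inequality gives $|\nabla\tilde\phi|^2\le16\beta^{-2}\Gamma$. By (29),

$$\mathbf{Var}(\phi)\le2\,\mathbf{Var}(\tilde\phi)+2\int|\phi-\tilde\phi|^2\,d\mu_\kappa\le C\beta^{-2}\int\Gamma\,d\mu_\kappa=2C\beta^{-2}\langle\phi,(I-\mathcal P)\phi\rangle . \tag{30}$$

Let $\psi:=d\mu_\kappa/d\Pi$. If $a$ has law $\Pi$ and $b$ is proposed from $a$, then

$$\langle\phi,(I-\mathcal P)\phi\rangle=\tfrac12\mathbf E\big[(\phi(a)-\phi(b))^2\min(\psi(a),\psi(b))\big].$$

For bounded continuous $\phi$ this expression converges as $D\to\infty$, by dominated convergence. Such functions are dense in $L^2(\mu_\kappa)$, so the resulting bound of the variance in (30) also holds for $D=\infty$.

The operator $\mathcal P$ is nonnegative (cf. [16]). Indeed, with $\phi_t:=\phi1_{\{\psi>t\}}$,

$$\langle\phi,\mathcal P\phi\rangle\ge\int_0^\infty\mathbf E[\phi_t(a)\phi_t(b)]\,dt\ge0,$$

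because the proposal is an Ornstein–Uhlenbeck transition operator, which is nonnegative on $L^2(\Pi)$. Together with (30) this proves the norm bound. For any initial law $\nu$ it follows that

$$\|\nu\mathcal P^j-\mu_\kappa\|_{TV}\le e^{-c\beta^2j}\,\|d\nu/d\mu_\kappa\|_\infty^{1/2}. \tag{31}$$

By (14), $\psi\ge e^{-2L/\sigma^2}$ on $K$. Since $\Pi(K)\ge c$, (31) gives case (a).

In case (b), the first accepted move occurs within $j/2$ steps, except with probability at most $2^{-\lfloor j/2\rfloor}$. Its destination is independent of its time and has the law $\nu=p(a,b)\,db/\bar p(a)$. Detailed balance and the bound $p(b,a)\le(2\pi\beta^2)^{-D/2}$ give

$$\frac{d\nu}{d\mu_\kappa}\le2\beta^{-D}\exp\Big(\frac{2L}{\sigma^2}+\frac{\alpha\|a-a_0\|_s^2}{2\sigma^2}\Big).$$

Now (31) applies to the remaining steps. The last assertions follow from $\mu_\kappa(K)\ge7/8$. □

In case (b) we have $\|a-a_0\|_s\le CD^{s/d}$. The bound is therefore polynomial in $n$ and $D$, uniformly over all admissible starting points, if $\kappa=\kappa_0$ and $\beta$ is maximal. As $\alpha^{-2/3}=\mathcal O(n^{2/3})$, this includes the regime $D\sim n$ of [4].

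## 4. Optimality

If $F$ is linear, the data follow (3) and the constraint is dropped, then the posterior is Gaussian with precision form $\sigma^{-2}\|\cdot\|_{F,\alpha}^2$. The best constant in (16) is then $C=1$. In this sense the nonlinearity costs at most a bounded factor.

We next show that fast mixing is compatible with optimal statistical accuracy. The rate below is the one obtained in [11, Corollary 4.7] for smoothness $s$. For matching lower bounds see [11, Section 3] and [13]. The proof is a version of the usual small ball argument (see [14]), which we include because our prior is conditioned on $K$.

**Theorem 4.1.** *Assume (7), Assumptions 1–3 and the noise model (3). Let $\alpha=\sigma^{2(s+2)/(s+2+d/2)}$ and $\alpha^{-2/3}\le D\le\infty$. Then*

$$\Big(\mathbf E\int\|a-a_\dagger\|_0^2\,d\mu(a)\Big)^{1/2}=\mathcal O\big(\sigma^{\frac s{s+2+d/2}}\big),\qquad\sigma\to0. \tag{32}$$

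*Proof.* With $N=\alpha^{-1/(2s+4)}$ we have $\sigma^2N^d=\alpha$ and $\tau^2=N^{-d}$, and the claimed rate is $N^{-s}$. By (17), all indices $i$ with $\lambda_i\le N$ satisfy $i\le D$. For $h=a-a_\dagger$ with coefficients $h_i$ put

$$B(h):=\alpha\sum_i\min(\lambda_i,N)^{2s}h_i^2,\qquad Q(h):=\|h\|_F^2+B(h).$$

Split $h=h'+h''$ into the parts with $\lambda_i\le N$ and $\lambda_i>N$. Then $B(h)=\alpha\|h'\|_s^2+N^{-4}\|h''\|_0^2$ and $\|h''\|_F\le\Lambda N^{-2}\|h''\|_0$. Applying (18) to $h'$ gives

$$\|h\|_0^2\le CN^4Q(h). \tag{33}$$

The random variable $\Xi^2:=\sum_i(1+\lambda_i^4/N^4)^{-1}\langle\xi,e_i\rangle^2$ has expectation at most $CN^d$, since $d<4$. For $a\in K$ and $r=F(a)-u_\dagger$, (8) and (33) yield

$$|\langle\xi,r\rangle|\le\Xi\,\big(\|r\|_0^2+N^{-4}\|r\|_2^2\big)^{1/2}\le C\,\Xi\,Q^{1/2}.$$

By Young's inequality we have, on $K$,

$$cQ-\tfrac18B-C\sigma^2\Xi^2\le\Phi\le C(Q+\sigma^2\Xi^2). \tag{34}$$

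Let $\nu$ be the product measure obtained from $\Pi$ by giving $h_i$ the centered normal law with variance $\sigma^2\lambda_i^4$ whenever $\lambda_i\le N$. Its relative entropy satisfies

$$\mathrm{KL}(\nu|\Pi)\le(s+2)\sum_{\lambda_i\le N}\log\frac N{\lambda_i}+\frac{\|a_\dagger-a_0\|_s^2}{2\tau^2}\le CN^d .$$

Summing second moments shows that $\int\|h\|_t^2\,d\nu\le CN^{2(t-s)}$ for $t\in\{-2,0,s/2\}$. The first two values of $t$ give $\int Q\,d\nu\le C\alpha$, and the third gives $\nu(K)\to1$. Thus $A:=K\cap\{Q\le C\alpha\}$ has $\nu(A)\ge1/2$ for a suitable $C$.

The entropy inequality $\nu(A)\log(1/\Pi(A))\le\mathrm{KL}(\nu|\Pi)+\log2$ now gives $\Pi(A)\ge e^{-CN^d}$. By (34),

$$\int_Ke^{-\Phi/\sigma^2}\,d\Pi\ge e^{-C(N^d+\Xi^2)}.$$

Under $\Pi$ we have $B(h)/(8\sigma^2)\le\frac14\sum_i b_i\zeta_i^2+CN^d$, where $b_i:=\min(1,N/\lambda_i)^{2s}$ and $\sum_i b_i\le CN^d$. Hence $\int e^{B/(8\sigma^2)}\,d\Pi\le e^{CN^d}$, and the left inequality in (34) gives

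$$\int e^{cQ/\sigma^2}\,d\mu\le e^{C(N^d+\Xi^2)}.$$

By Jensen's inequality, $\mathbf E\int Q\,d\mu\le C\sigma^2N^d=C\alpha$. The assertion follows from (33), since $N^4\alpha=N^{-2s}$. □

## 5. Reconstruction of a reaction coefficient

We return to problem (1). Decreasing $m$ in (7) if necessary, we assume that $m$ is smaller than the first Dirichlet eigenvalue of $-\Delta$ on $\Omega$. Constants may now also depend on $f$ and $g$. Let $W:=H^2(\Omega)\cap H_0^1(\Omega)$, with dual norm $\|\cdot\|_{W'}$. For $a\in K_m$ let

$$T(a):W\to L^2(\Omega),\qquad T(a)v:=-\Delta v+av,$$

and let $u_a=F(a)$ be the solution of (1). Parts (a) and (b) of the next lemma are uniform versions of estimates in [11, Section 4].

**Lemma 5.1.** *The following statements hold uniformly for $a\in K_m$.*

*(a) $T(a)$ is an isomorphism, and $\|T(a)^{-1}k\|_0\sim\|k\|_{W'}$.*

*(b) We have $u_a\ge c>0$, the functions $u_a$ and $1/u_a$ are bounded in $H^2\cap W^{1,\infty}$, and $\|u_ak\|_{W'}\sim\|k\|_{W'}$.*

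*(c) If $a\in H^s(\Omega)$, then $\|u_a\|_{H^{s+2}}\le C(1+\|a\|_s)$.*

*Proof.* (a) By the choice of $m$, the operators $T(a)$ are uniformly coercive on $H^1_0(\Omega)$. Regularity for the Laplacian then gives $\|T(a)v\|_0\sim\|v\|_{H^2}$ on $W$. By symmetry,

$$\|T(a)^{-1}k\|_0=\sup_{v\in W\setminus\{0\}}\frac{\langle k,v\rangle_0}{\|T(a)v\|_0}\sim\|k\|_{W'}.$$

(b) By (a), $u_a$ is bounded in $H^2\subset L^\infty$. Hence $\Delta u_a$ is bounded in $L^\infty$, and $u_a$ is bounded in $W^{2,4}\subset W^{1,\infty}$.

Let $u_*$ solve (1) for the constant coefficient $\gamma+m$. It is strictly positive on $\overline\Omega$ by the strong maximum principle, and

$$T(a)(u_a-u_*)=(\gamma+m-a)u_*\ge0.$$

Testing with the negative part of $u_a-u_*$ shows that $u_a\ge u_*$. The bounds for $1/u_a$ follow from the chain rule. Since $H^2$ is an algebra, multiplication by $u_a$ and by $1/u_a$ is bounded on $W$, and hence on $W'$.

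(c) We use the Moser estimate $\|vw\|_{H^j}\le C(\|v\|_\infty\|w\|_{H^j}+\|v\|_{H^j}\|w\|_\infty)$ (see [18, Chapter 13, §3]). Applied repeatedly to $-\Delta u_a=f-au_a$, together with elliptic regularity, it shows that $u_a\in H^{s+2}$ and

$$\|u_a\|_{H^{s+2}}\le C(1+\|a\|_s+\|u_a\|_s).$$

The last term is absorbed by interpolation between $L^2$ and $H^{s+2}$. □

**Theorem 5.2.** *Let $f\ge0$ and $g>0$ be smooth, and assume (7). Then the parameter-to-solution operator of (1) satisfies Assumptions 1–3, for any value of $\gamma$.*

*Proof.* The map $a\mapsto T(a)$ is affine with invertible values, so $F$ is smooth on $K_m$. Its derivatives are

$$F'(a)k=-T(a)^{-1}(u_ak),\qquad F''(a)[k,k]=-2T(a)^{-1}\big(k\,F'(a)k\big).$$

By Lemma 5.1, $\|F'(a)k\|_0\sim\|k\|_{W'}\sim\|k\|_F$ and $\|F'(a)k\|_2\le C\|k\|_0$. Since $W\subset\mathcal X_2$, we also have $\|k\|_{W'}\le C\|k\|_{-2}$. This proves (8). For $k\in H^s$ and $v:=T(0)^{-1}k$,

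$$\|k\|_0\le C\|v\|_{H^2}\le C\|v\|_0^{s/(s+2)}\|v\|_{H^{s+2}}^{2/(s+2)}\le C\|k\|_F^{s/(s+2)}\|k\|_s^{2/(s+2)},$$

which is (9).

The embedding $W\subset L^\infty$ gives $\|kF'(a)k\|_{W'}\le C\|kF'(a)k\|_{L^1}\le C\|k\|_0\|k\|_F$. This yields the first bound in (10). The second is immediate from Lemma 5.1(a).

For Assumption 3 put $h:=a-a_\dagger$ and

$$w_a:=u_\dagger/u_a .$$

This function is bounded above and away from zero, and it is bounded in $W^{1,\infty}$. Subtracting the equations for $u_a$ and $u_\dagger$ gives

$$T(a)(u_a-u_\dagger)=-u_\dagger h=-u_a\,w_ah .$$

This is the identity in (11). The inequality in (11) follows from $\|w_ak\|_{W'}\sim\|k\|_{W'}$.

For $a,b\in K_m$ we write

$$R(a)-R(b)=w_a(a-b)+(w_a-w_b)(b-a_\dagger).$$

The $L^2$ norm of the last term is at most $C\|u_a-u_b\|_0\le C\|a-b\|_F$. Since $\|\cdot\|_F\le C\|\cdot\|_0$, the map $R$ is Lipschitz for both norms.

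It remains to prove (12). Let $a\in K_m\cap H^s$. The Moser estimates for products and compositions give $\|w_a\|_s\le C(1+\|u_a\|_s)$. By Lemma 5.1(c) and interpolation,

$$\|w_a\|_s\le C(1+\|h\|_s)^{s/(s+2)}.$$

For $|\nu|\le s$ we also have the commutator estimate

$$\|\partial^\nu(w_ah)-w_a\partial^\nu h\|_0\le C\big(\|w_a\|_{W^{1,\infty}}\|h\|_{s-1}+\|w_a\|_s\|h\|_\infty\big).$$

These estimates are proved in [18, Chapter 13, §3] on $\mathbf R^d$ and carry over to $\Omega$ by extension. Since $\|h\|_\infty\le C$ and $s/(s+2)\le1-1/s$, the right hand side is at most $C(1+\|h\|_s)^{1-1/s}$. This gives the first bound in (12). It also gives

$$\langle h,w_ah\rangle_s\ge(\inf w_a)\|h\|_s^2-C(1+\|h\|_s)^{2-1/s},$$

and the second bound follows by Young's inequality. □

We can now combine the results. By *the sampler* we mean the following procedure, with $\kappa=\kappa_0$ and $\beta=c_0\sigma\sqrt\alpha/\kappa_0$. Draw a starting point from the prior and run the pCN chain for the number of steps in Theorem 3.1(a). Return the final state $\widehat a$ if it lies in $K$, and start again otherwise.

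**Corollary 5.3.** *Consider problem (1) with $d\le3$, smooth $f\ge0$ and $g>0$, and data given by (2) or (3). Let $s>d$ be an integer and assume (7). Let $\alpha\to0$ as $n\to\infty$ with $\sigma^2/\alpha$ bounded, and let $\alpha^{-2/3}\le D\le\infty$. Then the following holds outside an event whose probability is $\mathcal O(n^{-q})$ for every $q$.*

*(a) The posterior satisfies the Poincaré inequality (16).*

*(b) For $0<\epsilon\le1/8$, the law of $\widehat a$ given the data is within total variation distance $3\epsilon$ of the posterior. The expected number of solutions of (1) used by the sampler is*

$$\mathcal O\big(n^2(n+\log(1/\epsilon))\big),$$

*uniformly in $D$.*

*Moreover, in the model (3) with $\alpha=\sigma^{2(s+2)/(s+2+d/2)}$ and $\epsilon=\sigma^2$,*

$$\sqrt{\mathbf E\|\widehat a-a_\dagger\|_{L^2(\Omega)}^2}=\mathcal O\big(\sigma^{\frac s{s+2+d/2}}\big),\qquad\sigma\to0 .$$

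*Proof.* In the model (3) we have $\eta_1=-\sigma\xi$ and $\eta_2=0$. Since $\sum_i\lambda_i^{-7/2}<\infty$, the noise $\xi$ is a Gaussian element of $\mathcal X_{-7/4}$. In the model (2),

$$\eta_1(v)=-\sigma^2\sum_{i=1}^n\varepsilon_iv(X_i),\qquad\eta_2(v,w)=\frac12\Big(\sigma^2\sum_{i=1}^n(vw)(X_i)-\int_\Omega vw\,dx\Big).$$

The space $\mathcal X_{7/4}$ is an algebra on which point evaluations are uniformly bounded. Both forms are therefore controlled by averages of $n$ independent centered elements of the Hilbert space $\mathcal X_{-7/4}$ with finite moments of all orders. The Marcinkiewicz–Zygmund inequality applies to these averages.

In either model we obtain $\mathbf E\delta^q\le C_q\sigma^q$ for all $q\ge2$. As $\alpha^{12/25}\ge c\sigma^{24/25}$, the condition on $\delta$ in (15) fails with probability at most $C_q\sigma^{q/25}$. Statements (a) and (b) now follow from Theorems 5.2, 2.1 and 3.1, because $\beta^{-2}\le C\sigma^{-2}\alpha^{-1}\le Cn^2$.

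For any data, a run ends in $K$ with positive probability, since this happens whenever all Gaussian draws are small. So $\widehat a$ is well defined, and $\|\widehat a-a_\dagger\|_0\le C$. The exceptional event and the total variation error thus contribute $\mathcal O(\sigma^2)$ to the expected squared error. The last assertion follows from Theorem 4.1. □
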